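\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wl}{$1$-\textsf{WL}}
\newcommand{\vc}{\mathsf{VC}\text{-}\mathsf{dim}}
\newcommand{\GNN}{\mathsf{GNN}_{\mathsf{slp}}(d,L)}
\newcommand{\VP}{\mathsf{VP}}
\newcommand{\VNP}{\mathsf{VNP}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\inp}{\operatorname{in}}

\title{\bfseries WL meet VC, locally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number $u$ of colors that the $1$-dimensional Weisfeiler--Leman algorithm (\wl) finds in a graph limits the capacity of graph neural networks (GNNs). Morris, Geerts, T\"onshoff, and Grohe bounded the VC dimension of $L$-layer ReLU GNNs with $P$ parameters by $\cO(LP\log(uP))$, so that every layer pays for every color. In this paper, we show that depth interacts only with a local quantity, the largest number $\Delta\le u$ of colors in the neighborhood of one vertex. First, we improve the upper bound to $\cO(P\log u+LP\log(\Delta P))$, and we obtain a corresponding improvement for piecewise polynomial activations. For vertex-level predictions, the dependence on $u$ disappears. Secondly, we prove the lower bound $\Omega(P\log u+LP\log(\Delta d))$ for width $d$, once $d$ and $L$ exceed absolute constants. This determines the VC dimension up to a constant factor, jointly in all parameters, unless the depth is superpolynomial in $\Delta d$. Finally, for piecewise quadratic activations, we show that lowering the exponent of the remaining $L^2$ term would separate $\VP$ from $\VNP$.
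\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) apply the same weights at every vertex of a graph, so one model can process graphs of any size. Their ability to distinguish graphs is governed by the \emph{$1$-dimensional Weisfeiler--Leman algorithm} (\wl)~\cite{Mor19,Xu19}. Morris, Geerts, T\"onshoff, and Grohe~\cite{Mor23} showed that this algorithm also controls their \emph{Vapnik--Chervonenkis (VC) dimension}, and hence their sample complexity. Consider GNNs with $L$ layers, width $d$, and $P$ parameters, whose activations are piecewise polynomial with $p$ pieces and degree $\delta\ge1$. On graphs with at most $u$ \wl{} colors each, their bound is
\begin{equation}\label{eq:old}
\cO\bigl(LP\log(puP)+L^2P\log\delta\bigr).
\end{equation}
They also gave a lower bound of $\Omega(\log u)$ for a fixed small architecture.

These results leave open how the graph and the architecture interact. The bound~\eqref{eq:old} charges $\log u$ for every parameter in every layer. A layer, however, lets a vertex see only its neighbors, and a large sparse graph can have many colors although each neighborhood has few.

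This paper separates the two effects. We define the \emph{color degree} $\Delta$ of a graph as the largest number of distinct colors among the neighbors of a vertex. It is at most $u$ and at most the maximum degree. Specifically, we prove the following.
\begin{enumerate}
\item The VC dimension is $\cO(P\log u+LP\log(p\Delta P)+L^2P\log\delta)$. This contains~\eqref{eq:old} as the case $\Delta=u$ and is smaller by a factor of up to $L$. For vertex-level predictions, the term $P\log u$ can be dropped; see Theorem~\ref{thm:upper}.
\item For ReLU GNNs, the VC dimension is $\Omega(P\log u+LP\log(\Delta d))$. This matches the upper bound whenever $L\le(\Delta d)^{\cO(1)}$; see Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}.
\item On unlabeled trees of order at most $n$, where $n\ge(d+L)^3$, the VC dimension of ReLU GNNs is $\Theta(LP\log n)$; see Proposition~\ref{prop:trees}.
\item For $\delta=2$, replacing $L^2$ by $L^{2-\varepsilon}$ would imply $\VP\ne\VNP$; see Proposition~\ref{prop:barrier}.
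\end{enumerate}
Table~\ref{tab:overview} gives an overview of the ReLU case.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
$u$ colors~\cite{Mor23} & $LP\log(uP)$ & $\log u$\\
\midrule
$u$ colors, color degree $\Delta$ & $P\log u+LP\log(\Delta P)$ & $P\log u+LP\log(\Delta d)$\\
Vertex level, color degree $\Delta$ & $LP\log(\Delta P)$ & $LP\log(\Delta d)$\\
Unlabeled trees, $n\ge(d+L)^3$ & $LP\log n$ (from~\cite{Mor23}) & $LP\log n$\\
\bottomrule
\end{tabular}
\caption{VC dimension bounds, up to constant factors. The lower bound of~\cite{Mor23} uses a different piecewise linear activation. The new lower bounds assume $d\ge64$ and $L\ge17$.}\label{tab:overview}
\end{table}

\subsection{Related work}

\paragraph{Generalization of GNNs}
Scarselli et al.~\cite{Sca18} bounded the VC dimension of an early GNN model. The connection to the \wl{} is due to Morris et al.~\cite{Mor23}, and~\eqref{eq:old} is Theorem~6 of their arXiv version. Dani\"els and Geerts~\cite{Dan24} showed that width and depth one suffice for infinite VC dimension on unbounded graphs. D'Inverno et al.~\cite{DIn25} treated Pfaffian activations, and Franks et al.~\cite{Fra24} studied margin-based bounds. The bounds of Garg et al.~\cite{Gar20} and Liao et al.~\cite{Lia21} involve the maximum degree, but they restrict the norms of the weights, which we do not. See~\cite{Vas25} for a survey.

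\paragraph{VC dimension of other architectures}
For feedforward ReLU networks with $P$ parameters, Bartlett et al.~\cite{Bar19} proved the bounds $\cO(LP\log P)$ and $\Omega(LP\log(P/L))$. For piecewise polynomial networks, the upper bound of Bartlett, Maiorov, and Meir~\cite{Bar98} has an additional term $L^2P$. These upper bounds refine a partition of the parameter space by all neurons of a layer at once, and~\eqref{eq:old} is obtained in the same way. Sepliarskaia et al.~\cite{Sep24} bounded the VC dimension of group-convolutional networks from above and below in terms of the input resolution. Yang, Srebro, and Li~\cite{Yan26} proved the bounds $\cO(LP\log(nP))$ and $\Omega(LP\log(nP/L))$ for hard-attention transformers on sequences of length $n$.

\paragraph{Origin of the techniques}
Our upper bound builds on the classical idea, going back to Warren~\cite{War68}, of charging a cell of an arrangement to a component of an intersection of few hypersurfaces. We apply it recursively to the subcircuits of a network. For functions of one real variable, a related count of breakpoints along paths appears in~\cite{Bar19}. Our lower bounds use bit extraction~\cite{Bar98,Bar19}. Letting the vertices enumerate the candidate values of a weight comes from~\cite{Mor23,Dan24}. Repeating such a lookup in every layer is the idea behind the transformer bound of~\cite{Yan26}, the closest precursor of our term $LP\log\Delta$. We implement it with sum aggregation in a fixed architecture of uniform width. The polynomial in Proposition~\ref{prop:barrier} is of a kind used to relate Newton polygons to circuit lower bounds~\cite{Koi15,Hru21}.

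\section{Preliminaries}

We write $[n]:=\{1,\dots,n\}$ and $[z]_+:=\max\{z,0\}$. Logarithms are binary, and $\bit_b(c)$ is the coefficient of $2^b$ in the binary expansion of $c$.

\paragraph{Graphs}
Graphs are finite, simple, and undirected. Each vertex $v$ has a feature vector $\mathbf h_v^{(0)}\in\R^d$ and a neighborhood $N(v)$. The \emph{order} of a graph is its number of vertices. A graph is \emph{unlabeled} if all its feature vectors equal $(1,0,\dots,0)$.

\subsection{The Weisfeiler--Leman algorithm}

The \wl{} first colors the vertices by their features. It then repeatedly separates vertices of equal color whose multisets of neighboring colors differ. In the resulting \emph{stable coloring}, two vertices of the same color have the same feature and the same number of neighbors of each color. The \emph{color complexity} of a graph is its number of stable colors. Its \emph{color degree} is the maximum, over all vertices $v$, of the number of stable colors that occur in $N(v)$.

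\subsection{Graph neural networks}

We use the model of~\cite{Mor23}. A GNN in $\GNN$ computes
\[
\mathbf h_v^{(t)}:=\sigma_t\Bigl(\mathbf h_v^{(t-1)}\mathbf W_1^{(t)}+\sum_{w\in N(v)}\mathbf h_w^{(t-1)}\mathbf W_2^{(t)}+\mathbf b^{(t)}\Bigr)\in\R^d
\]
for $t\in[L]$, and it outputs $\sigma_{L+1}\bigl(\sum_v\mathbf h_v^{(L)}\mathbf w+b\bigr)\in\R$. The class is obtained by letting the
\[
P:=d(2dL+L+1)+1
\]
weights and biases range over the reals. The activations $\sigma_1,\dots,\sigma_{L+1}$ are fixed and act coordinatewise. An activation has \emph{$p$ pieces and degree $\delta$} if $\R$ can be partitioned into at most $p$ intervals, on each of which it is a polynomial of degree at most $\delta$. It need not be continuous. In a \emph{ReLU GNN}, all activations are $z\mapsto[z]_+$.

\paragraph{Notation}
For $1\le\Delta\le u$, let $\cG^{\Delta}_{d,\le u}$ be the class of graphs with $d$-dimensional features, color complexity at most $u$, and color degree at most $\Delta$. The class $\cG_{d,\le u}$ of~\cite{Mor23} equals $\cG^{u}_{d,\le u}$. Let $\cT_n$ be the class of unlabeled trees of order at most $n$.

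\paragraph{VC dimension of GNNs}
A class of GNNs \emph{shatters} a set of graphs if, for every labeling of the set by $0$ and $1$, some GNN in the class outputs at least $2/3$ on the graphs labeled $1$ and at most $1/3$ on the others. We write $\vc_{\mathcal X}$ for the largest size of a shattered subset of $\mathcal X$. For the \emph{vertex-level} VC dimension, the examples are pairs $(G,v)$ and the output is $\sigma_{L+1}(\mathbf h_v^{(L)}\mathbf w+b)$.

\section{WL meet VC, locally}

We begin with the upper bound. All proofs are given in full in Appendix~\ref{app}.

\begin{theorem}\label{thm:upper}
Let $d,L\ge1$ and $1\le\Delta\le u$, and let the activations have $p\ge2$ pieces and degree $\delta\ge1$. Then
\begin{align*}
\vc_{\cG^\Delta_{d,\le u}}\bigl(\GNN\bigr)
&\le 2P\log(ud)+2(L+2)P\log\bigl(512\,pd(\Delta+1)(L+1)^2\delta^{2L}\bigr)\\
&=\cO\bigl(P\log u+LP\log(p\Delta P)+L^2P\log\delta\bigr).
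\end{align*}
The same expression with $u$ replaced by $1$ bounds the vertex-level VC dimension on all graphs of color degree at most $\Delta$.
\end{theorem}

The proof counts the activation patterns that arise on a fixed sample as the parameters vary. After a small perturbation, at most $P$ neurons can lie on a breakpoint at the same time. We deduce that the number of patterns on $N$ neurons and their ancestors exceeds the maximum for $P$ of these neurons by a factor of at most $\binom NP$, times a term that depends on the algebraic degree. Now, $P$ neurons of one layer read at most $(\Delta+1)dP$ neurons of the preceding layer, and these can again be reduced to $P$. Thus, only $P$ neurons have to be followed through the layers. The number of colors enters once, at the readout.

Next, we show that the global and the local term are both necessary.

\begin{theorem}\label{thm:lower}
Let $d\ge64$, $L\ge17$, and $1\le\Delta\le u$. For ReLU GNNs,
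\[
\vc_{\cG^\Delta_{d,\le u}}\bigl(\GNN\bigr)=\Omega\bigl(P\log u+LP\log(\Delta d)\bigr),
\]
already on forests of order at most $u$ and maximum degree at most $\Delta$. The vertex-level VC dimension on these forests is $\Omega(LP\log(\Delta d))$. For every $p\ge2$, there are activations with $p$ pieces and degree one for which the graph-level bound becomes $\Omega(P\log u+LP\log(p\Delta d))$.
\end{theorem}

Here, a constant fraction of the weights serve as memory cells. The readout can decode $\Omega(\log u)$ bits of a cell, while each block of six layers can decode $\Omega(\log(\Delta d))$ bits. Since $\log P=\cO(\log(dL))$, the two theorems combine as follows.

\begin{corollary}\label{cor:tight}
Fix $C>0$. For $d\ge64$, $1\le\Delta\le u$, and $17\le L\le(\Delta d)^C$, ReLU GNNs satisfy
\[
\vc_{\cG^\Delta_{d,\le u}}\bigl(\GNN\bigr)=\Theta\bigl(P\log u+LP\log(\Delta d)\bigr).
\]
Their vertex-level VC dimension on graphs of color degree at most $\Delta$ is $\Theta(LP\log(\Delta d))$.
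\end{corollary}

We now turn to the non-uniform regime of~\cite{Mor23}, in which only the order of the graphs is bounded. The color degree may then be large, and the product of $LP$ and $\log n$ is attained even without features.

\begin{proposition}\label{prop:trees}
For $d\ge64$, $L\ge17$, and $n\ge(d+L)^3$, ReLU GNNs satisfy
\[
\vc_{\cT_n}\bigl(\GNN\bigr)=\Theta(LP\log n).
\]
\end{proposition}

Finally, we consider the term $L^2P\log\delta$. Whether it is necessary was left open even for feedforward networks~\cite{Bar98,Bar19}. The next result shows that a substantial improvement would require a major circuit lower bound. We refer to~\cite{Bur00} for Valiant's classes $\VP$ and $\VNP$.

\begin{proposition}\label{prop:barrier}
Suppose that $\VP=\VNP$ over $\R$. Then there is a constant $C$ such that, for all $L\ge C$ and $d\ge L^C$, and for suitable activations with two pieces and degree two, $\GNN$ shatters $\Omega(L^2P/\log^2L)$ single-vertex graphs. Hence, an upper bound of $L^{2-\varepsilon}P(\log P)^{\cO(1)}$ for $p=\delta=2$, $u=1$, and some fixed $\varepsilon>0$ would imply $\VP\ne\VNP$ over $\R$.
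\end{proposition}

\paragraph{Discussion}
On graphs of bounded degree, such as molecules or grids, depth and graph size contribute additively to the VC dimension. For piecewise linear activations, Theorem~\ref{thm:upper} improves~\eqref{eq:old} by a factor of order $\min\{L,\,1+\log u/\log(p\Delta P)\}$. For $\Delta=u$, the two bounds coincide, and Theorem~\ref{thm:lower} shows that~\eqref{eq:old} is then optimal up to an additive $\cO(LP\log L)$. Any larger improvement therefore needs a further graph parameter, such as the color degree.

\section{Limitations and future work}

Our ReLU bounds differ by an additive $\cO(LP\log L)$, which matters only if $L$ is superpolynomial in $\Delta d$. The same gap appears for feedforward networks in~\cite{Bar19}, and we do not close it. For $\delta\ge2$, Proposition~\ref{prop:barrier} is conditional and does not show that the quadratic term is necessary. For piecewise constant activations, the bound $\cO(P\log(puP))$ of~\cite{Mor23} has no factor $L$ to remove, and we do not improve it. Our lower bounds use weights of large bitlength and concern worst-case distributions, so they say nothing about the models found by gradient descent. It would be interesting to know whether the color degree plays a similar role for sigmoidal activations.

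\section{Conclusion}

We bounded the VC dimension of GNNs by a global and a local statistic of the \wl{} coloring. The number of colors in a graph is paid for once per parameter, whereas the number of colors in a neighborhood is paid for once per parameter and layer. For ReLU GNNs whose depth is polynomial in the width and the color degree, this description is exact up to a constant factor.

\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use two facts about real polynomials of degree at most $D\ge1$ in $P$ variables.
\begin{itemize}
\item[(F1)] The common zero set of any number of them has at most $D(2D-1)^{P-1}\le(2D)^P$ connected components~\cite{Mil64}.
\item[(F2)] Any $N\ge P$ of them attain at most $(8eDN/P)^P$ sign vectors in $\{-,0,+\}^N$~\cite[Corollary~2.1]{Gol95}.
\end{itemize}

\paragraph{Circuits with shared parameters}
A \emph{circuit} consists of finitely many gates in nonempty layers $1,\dots,L+1$. The gates in layer $L+1$ are the \emph{outputs}, and the others are \emph{hidden}. A gate $g$ has a set $\inp(g)$ of gates in the preceding layer, which is empty in layer $1$. It also has an activation $\sigma_g$ with $p\ge2$ pieces and degree $\delta\ge1$. For $\theta\in\R^P$, its pre-activation is
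\begin{equation}\label{eq:gate}
z_g(\theta):=\lambda_g(\theta)+\sum_{g'\in\inp(g)}\lambda_{g,g'}(\theta)\,\sigma_{g'}\bigl(z_{g'}(\theta)\bigr),
\end{equation}
where $\lambda_g$ and $\lambda_{g,g'}$ are fixed affine functions. Put $D:=1+\delta+\dots+\delta^L$.

\begin{proposition}\label{prop:circuit}
Suppose that $|\inp(g)|\le f$ for all hidden gates $g$ and $|\inp(o_i)|\le n$ for the outputs $o_1,\dots,o_m$, where $f,n\ge1$. If the truth values of the $m$ conditions $\sigma_{o_i}(z_{o_i}(\theta))>1/2$ take all $2^m$ combinations as $\theta$ varies, then
\[
m\le2P\log n+2(L+2)P\log(512fpD^2).
\]
\end{proposition}

For the proof, fix a set $\Theta_0$ of $2^m$ parameter vectors that realize all combinations. By subdividing intervals, we may assume that each activation has exactly $p$ nonempty pieces, numbered from left to right.

Call a set $S$ of hidden gates \emph{closed} if $\inp(g)\subseteq S$ for all $g\in S$. The \emph{cone} of a hidden gate is the smallest closed set containing it. Let $S$ be closed and $\pi\colon S\to[p]$. For each gate $g$ with $\inp(g)\subseteq S$, define $z_g^\pi$ by the recursion~\eqref{eq:gate}, with every $\sigma_{g'}$ replaced by the polynomial of its piece $\pi(g')$. Then $z_g^\pi$ is a polynomial in $\theta$ that depends only on the values of $\pi$ on the proper ancestors of $g$. In layer $t$, its degree is at most $1+\delta+\dots+\delta^{t-1}\le D$.

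\paragraph{Generic thresholds}
For each hidden gate $g$, we choose thresholds
\[
-\infty=c_{g,0}<c_{g,1}<\dots<c_{g,p-1}<c_{g,p}=\infty
\]
with the following properties.
\begin{itemize}
\item[(T1)] If $\theta\in\Theta_0$ and $z_g(\theta)$ lies in piece $j$ of $\sigma_g$, then $c_{g,j-1}<z_g(\theta)<c_{g,j}$.
\item[(T2)] For every assignment $\pi$ of pieces to the hidden gates, all distinct hidden gates $g_0,\dots,g_P$, and all $j_0,\dots,j_P\in[p-1]$, the $P+1$ equations $z^\pi_{g_i}(\theta)=c_{g_i,j_i}$ have no common solution.
\end{itemize}
To see that this is possible, let $Y_{g,j}$ be a finite nonempty subset of piece $j$ that contains all values $z_g(\theta)$, for $\theta\in\Theta_0$, lying in that piece. Any choice with $\max Y_{g,j}<c_{g,j}<\min Y_{g,j+1}$ satisfies (T1), and these choices form a nonempty open box. The polynomials $z_g^\pi$ do not depend on the thresholds, and the image of a polynomial map $\R^P\to\R^{P+1}$ has measure zero. So each of the finitely many conditions in (T2) excludes only a null subset of the box.

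\paragraph{Types}
A \emph{type} $\tau=(\pi,J)$ on a closed set $S$ assigns to each $g\in S$ a piece $\pi(g)\in[p]$ and a set $J(g)$. This set is either the open interval $(c_{g,\pi(g)-1},c_{g,\pi(g)})$ or consists of one finite endpoint of that interval. In the second case, $g$ is \emph{tight}. We require that
\[
R(\tau):=\{\theta\in\R^P\mid z_g^\pi(\theta)\in J(g)\text{ for all }g\in S\}
\]
is nonempty. Let $F(S)$ be the number of types on $S$, so that $F(\emptyset)=1$. The restriction of a type to a closed subset is a type. By (T2), a type has at most $P$ tight gates. The following lemma is the main step.

\begin{lemma}\label{lem:local}
Let $S_1,\dots,S_N$ be closed sets, not necessarily distinct, with $N\ge P$. Write $S_I:=\bigcup_{i\in I}S_i$. Then
\[
F(S_{[N]})\le\Bigl(\frac{4eDN}{P}\Bigr)^P\max_{I\subseteq[N],\,|I|=P}F(S_I).
\]
\end{lemma}

\begin{proof}
Order the types on $S_{[N]}$ by setting $(\pi',J')\preceq(\pi,J)$ if $\pi'=\pi$ and $J'(g)\subseteq\overline{J(g)}$ for all $g$. Every type lies above a minimal one. A type above a given type arises by replacing some of its at most $P$ endpoints with the open intervals prescribed by $\pi$. Hence, $F(S_{[N]})$ is at most $2^P$ times the number of minimal types.

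Let $\tau=(\pi,J)$ be minimal, and consider the algebraic set
\[
Z(\tau):=\{\theta\in\R^P\mid z_g^\pi(\theta)\in J(g)\text{ for all tight }g\}.
\]
The set $R(\tau)$ is open in $Z(\tau)$, because its remaining conditions are strict inequalities. It is also closed. Indeed, a limit point $\theta$ of $R(\tau)$ satisfies $z_g^\pi(\theta)\in\overline{J(g)}$ for all $g$. It therefore lies in $R(\tau')$ for some type $\tau'\preceq\tau$, and $\tau'=\tau$ by minimality. Consequently, $R(\tau)$ contains a connected component $K$ of $Z(\tau)$.

Choose $I\subseteq[N]$ with $|I|=P$ such that $S_I$ contains all tight gates of $\tau$. We encode $\tau$ by the triple $(I,\tau|_{S_I},K)$. Since $S_I$ is closed, $\tau|_{S_I}$ determines $Z(\tau)$. By (F1), there are at most $\binom NP(2D)^P\max_IF(S_I)$ such triples.

The encoding is injective. Suppose that distinct minimal types $(\pi,J)$ and $(\pi',J')$ have the same triple, and pick $\theta\in K$. Let $g$ be a gate in the lowest layer in which the types differ. Then $g\notin S_I$, so $g$ is tight in neither type. Moreover, $z_g^\pi=z_g^{\pi'}$, so the open intervals $J(g)$ and $J'(g)$ both contain $z_g^\pi(\theta)$. Intervals of different pieces are disjoint. Hence, $\pi(g)=\pi'(g)$ and $J(g)=J'(g)$, a contradiction.

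The lemma now follows from $\binom NP\le(eN/P)^P$.
\end{proof}

For $t\in[L]$, let $F_t$ be the maximum of $F(S)$ over all unions $S$ of the cones of at most $P$ gates of layer $t$. Let $F_0:=1$ and $Q:=512fpD^2$.

\begin{lemma}\label{lem:layer}
For all $t\in[L]$, we have $F_t\le Q^PF_{t-1}$. In particular, $F_L\le Q^{LP}$.
\end{lemma}

\begin{proof}
Let $U$ be a set of at most $P$ gates of layer $t$, and let $S$ be the union of their cones. The set $S':=S\setminus U$ is a union of at most $fP$ cones of gates of layer $t-1$, and it is empty if $t=1$. Padding with empty sets and applying Lemma~\ref{lem:local} with $N=fP$ gives
\[
F(S')\le(4eDf)^PF_{t-1}.
\]

Fix a type $(\pi,J)$ on $S'$. It determines the polynomials $z_g^\pi-c_{g,j}$ for $g\in U$ and $j\in[p-1]$. There are at most $pP$ of them, so by (F2), after padding with constants, they attain at most $(8eDp)^P$ sign vectors. Every extension of the type to $S$ yields one of these vectors. Conversely, a sign vector determines the extension, except that a gate lying on a threshold can be assigned either of the two adjacent pieces. So the type has at most $(16eDp)^P$ extensions. Since $64e^2\le512$, the claim follows.
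\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circuit}]
We may assume that $x:=m/P\ge16$, since the claimed bound exceeds $16P$. Let $S$ be the union of the cones of the at most $mn$ gates read by the outputs. Lemmas~\ref{lem:local} and~\ref{lem:layer} give
\[
F(S)\le(4eDnx)^PQ^{LP}.
\]

For $\theta\in\Theta_0$ and $g\in S$, let $\pi_\theta(g)$ be the piece of $\sigma_g$ that contains $z_g(\theta)$. By induction on the layers, $z_g^{\pi_\theta}(\theta)=z_g(\theta)$ for all $g\in S$ and for all outputs $g$. By (T1), $\pi_\theta$ together with the corresponding open intervals is a type on $S$. Thus, at most $F(S)$ different maps $\pi_\theta$ occur.

Whether $\sigma_{o_i}(z)>1/2$ is determined by the signs of $z-y$ for at most $p(\delta+1)\le pD$ numbers $y$. These are the endpoints of the pieces and the points at which the polynomial of a nonconstant piece equals $1/2$. Fix $\pi$ and apply (F2) to the at most $mpD$ polynomials $z^\pi_{o_i}-y$. It shows that at most $(8epD^2x)^P$ vectors $\theta\in\Theta_0$ have $\pi_\theta=\pi$. Multiplying the two bounds and taking $P$th roots, we obtain
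\[
2^x\le x^2\cdot32e^2pD^3\cdot nQ^L\le x^2nQ^{L+2}.
\]
As $x^2\le2^{x/2}$ for $x\ge16$, it follows that $x\le2\log n+2(L+2)\log Q$.
\end{proof}

\paragraph{GNNs as circuits}
Let $G_1,\dots,G_m\in\cG^\Delta_{d,\le u}$ be shattered. For stable colors $c$ and $c'$ of $G_i$, let $n_{c,c'}$ be the number of neighbors of color $c'$ of a vertex of color $c$. By induction on $t$, all vertices of color $c$ have the same vector $\mathbf h_c^{(t)}$, and
\[
\mathbf h_c^{(t)}=\sigma_t\Bigl(\mathbf h_c^{(t-1)}\mathbf W_1^{(t)}+\sum_{c'\colon n_{c,c'}>0}n_{c,c'}\mathbf h_{c'}^{(t-1)}\mathbf W_2^{(t)}+\mathbf b^{(t)}\Bigr).
\]
Introduce one hidden gate for each graph, color, coordinate, and layer. The pre-activations in layer $1$ are affine in the parameters. In later layers, they have the form~\eqref{eq:gate} with $f=(\Delta+1)d$. The readout of $G_i$ is an output gate that reads at most $n=ud$ gates, each weighted by an entry of $\mathbf w$ times the size of a color class. Proposition~\ref{prop:circuit} and $D\le(L+1)\delta^L$ now give the graph-level bound. A vertex-level output reads only $n=d$ gates, however many colors the graph has. This proves Theorem~\ref{thm:upper}.\qed

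\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $k:=\lfloor d/4\rfloor$ and $T:=\lfloor L/17\rfloor$. An \emph{address} is a triple in $[T]\times[k]\times[k]$. Since $k\ge d/5$, $T\ge L/34$, and $P\le3d^2L$, there are $Tk^2=\Omega(P)$ addresses.

\paragraph{GNNs as programs}
We view the coordinates of a feature vector as nonnegative \emph{registers}. In one ReLU layer, every vertex can simultaneously set each register to $[\cdot]_+$ of an affine function of its registers and of their sums over its neighbors. Registers that we do not assign are copied, and unused layers copy all registers. We use three blocks $\mathbf e,\mathbf e',\mathbf g$ of $k$ registers each, six scalar inputs $t,\rho,b,c,\phi,\ell$, and six work registers $x,y,q,\alpha,\beta,\gamma$. They fit because $d-3k\ge16$. Initial values that we do not specify are zero. A vertex \emph{carries} the address $(s,i,j)$ if $t=s$ and the blocks $\mathbf e$ and $\mathbf e'$ are the $i$th and $j$th unit vectors.

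\begin{lemma}\label{lem:memory}
Given a real number $A_a\ge0$ for every address $a$, there are $3T$ ReLU layers after which every vertex carrying $a$ has $x=A_a$. They change only $x$, $\alpha$, $\beta$, and $\mathbf g$.
\end{lemma}

\begin{proof}
Let $H\ge\max_aA_a$. For each $s\in[T]$, use three layers. The first sets $\alpha\gets[t-s]_+$ and $\beta\gets[s-t]_+$. The second sets
\[
g_j\gets\Bigl[\sum_{i\in[k]}A_{(s,i,j)}e_i-H(1-e'_j)-H(\alpha+\beta)\Bigr]_+\qquad\text{for all }j\in[k].
\]
The third sets $x\gets x+\sum_jg_j$. At a vertex carrying $a=(s_0,i_0,j_0)$, the value $g_j$ equals $A_a$ if $(s,j)=(s_0,j_0)$ and is zero otherwise.
\end{proof}

\paragraph{Decoding with the readout}
Let $r:=\lfloor\log u\rfloor+1$. For an address $a$ and $0\le b<r$, let $G_{a,b}$ be the edgeless graph with one vertex for each integer $0\le c<2^r$ with $\bit_b(c)=1$. This vertex carries $a$ and holds $c$ in the register of that name. The graph has order $2^{r-1}\le u$.

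Given a labeling, let $A_a$ be the $r$-bit integer whose bit $b$ is the label of $G_{a,b}$. Apply Lemma~\ref{lem:memory}. Then set $\alpha\gets[x-c]_+$ and $\beta\gets[c-x]_+$, followed by $\gamma\gets[1-\alpha-\beta]_+$. Now $\gamma=1$ if $c=A_a$, and $\gamma=0$ otherwise. So the sum of $\gamma$ over $G_{a,b}$ is $\bit_b(A_a)$. Thus, $3T+2\le L$ layers shatter $Tk^2r=\Omega(P\log u)$ graphs.

\paragraph{Table lookups}
Now let $r\ge1$ be arbitrary, and put $B:=2^r$ and $M:=B^2$. We need two tables on $\{0,\dots,M-1\}$. One is the identity, and the other is defined by $\varphi(y+Bb):=\bit_b(y)$ for $0\le y,b<B$. For one of these tables $\psi$ and an integer $N\ge1$, the \emph{lookup} $(\psi,N)$ sets
\[
q\gets\psi(\lfloor x/N\rfloor)
\]
at a distinguished root, provided that the root holds an integer $0\le x<MN$. It preserves the root's registers $x,y,\rho,b,\ell$. For $0\le c<M$, consider
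\begin{equation}\label{eq:lookup}
\alpha_c:=[cN-x]_+,\qquad\beta_c:=[x-(c+1)N+1]_+,\qquad\gamma_c:=[\psi(c)-M(\alpha_c+\beta_c)]_+.
\end{equation}
The integer $\alpha_c+\beta_c$ vanishes exactly if $c=\lfloor x/N\rfloor$, and $0\le\psi(c)<M$. Hence, $\sum_c\gamma_c=\psi(\lfloor x/N\rfloor)$. A lookup takes at most three layers in each of the following implementations.
\begin{enumerate}
\item[(i)] \emph{By neighbors.} The root is the center of a star with $M$ leaves. Leaf number $c$ holds $c$, $\phi=\varphi(c)$, and $\ell=1$, and these registers never change. Its neighbor sum of $x$ is the root's $x$. It can therefore compute~\eqref{eq:lookup} in its registers $\alpha,\beta,\gamma$ in two layers. The third layer sets $q$ to the neighbor sum of $\gamma$. These assignments also overwrite $\alpha,\beta,\gamma$ at the root and $q$ at the leaves. This is harmless, since the result at the root depends only on the root's $x$ and on the leaves' $c$ and $\phi$.
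\item[(ii)] \emph{By width}, if $M\le k$. The graph consists of the root alone. The three blocks are no longer needed after Lemma~\ref{lem:memory}, and they store the $3M$ values in~\eqref{eq:lookup}. The constants $cN$ and $\psi(c)$ are supplied by the biases.
\item[(iii)] \emph{By pieces}, if $M+2\le p$. Again, the graph consists of the root alone. Let $\sigma(z):=z$ for $z\ge0$, $\sigma(z):=\psi(\lfloor z\rfloor+M)$ for $-M\le z<0$, and $\sigma(z):=0$ for $z<-M$. One layer with this activation sets $q\gets\sigma(x/N-M)$ and copies the other registers.
\end{enumerate}

\paragraph{Decoding with the layers}
Fix one implementation. For an address $a$ and integers $0\le\rho<T$ and $0\le b<r$, let $G_{a,\rho,b}$ be the graph of that implementation, with a root that carries $a$ and holds $\rho$ and $b$. Given a labeling, let $A_a<B^T$ be the integer whose bit $\rho r+b$ is the label of $G_{a,\rho,b}$. Apply Lemma~\ref{lem:memory}. Then, for $s=T-1,\dots,0$, perform the following steps, which take at most six layers in total.
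\begin{enumerate}
\item Perform the lookup $(\mathrm{id},B^s)$.
\item Set $x\gets[x-B^sq]_+$, $\alpha\gets[\rho-s]_+$, and $\beta\gets[s-\rho]_+$.
\item Set $q\gets[q-B(\alpha+\beta)]_+$.
\item Set $y\gets y+q$.
\end{enumerate}
By induction, round $s$ starts with $x=A_a\bmod B^{s+1}$ at the root. Hence, the first step produces digit $s$ of $A_a$ in base $B$, and the third step erases it unless $s=\rho$. After the last round, $y$ is digit $\rho$ of $A_a$.

Next, set $x\gets y+Bb$ and perform the lookup $(\varphi,1)$. The root now has $q=\bit_{\rho r+b}(A_a)$, which is the desired label. Finally, set $q\gets[q-H\ell]_+$, where $H$ exceeds the values of $q$ at all leaves of the finitely many graphs. Then both the sum of $q$ over the graph and its value at the root equal the label.

The program uses at most $9T+5\le L-3$ layers, and neither the graphs nor the activations depend on the labeling. It shatters
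\begin{equation}\label{eq:count}
T^2k^2r=\Omega(LPr)
\end{equation}
examples, both at the graph level and at the vertex level.

\paragraph{Choice of parameters}
In (ii), take $r=\lfloor\frac12\log k\rfloor$, which gives $\Omega(LP\log d)$. If $\Delta\ge5$, take $r=\lfloor\frac12\log(\Delta-1)\rfloor$ in (i). The stars then have order $M+1\le\Delta\le u$, and we get $\Omega(LP\log\Delta)$. If $p\ge6$, take $r=\lfloor\frac12\log(p-2)\rfloor$ in (iii), which gives $\Omega(LP\log p)$. For smaller $\Delta$ or $p$, the respective term is dominated by $LP\log d$. Only (iii) uses activations other than the ReLU. Since the largest of at most four terms is at least a quarter of their sum, all claims of Theorem~\ref{thm:lower} follow.\qed

\subsection{Proof of Proposition~\ref{prop:trees}}

The upper bound follows from Theorem~\ref{thm:upper} with $u=\Delta=n$, since $P\le3d^2L\le n$. For the lower bound, we encode the features of the stars from Appendix~\ref{app:lower} by vertex degrees.

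\paragraph{The trees}
Number the input registers $\mathbf e,\mathbf e',t,\rho,b,c,\phi,\ell$ from $1$ to $\kappa:=2k+6$. All of them hold nonnegative integers. To each star vertex and for each $i\in[\kappa]$, attach as many new vertices as the value of its register $i$. Call them \emph{markers of kind $i$}. The resulting tree has order at most
\[
1+2T+r+M(M+2)\le2T+2M^2=:n_0.
\]
Attach further leaves until each star vertex has degree $n_0$ and each marker of kind $i$ has degree $n_0+i$. Then make the tree unlabeled. Its order is at most $n_0(n_0+d)$.

Let $\nu:=n^{1/3}\ge d+L\ge81$, and choose the largest $r$ for which $M=4^r$ satisfies $2M^2\le\nu$. Then $r\ge1$ and $r=\Omega(\log n)$. Moreover, $n_0\le2\nu$, so the order is at most $6\nu^2\le n$.

\paragraph{Recovering the features}
The first layer computes $[\deg(v)-n_0-i]_+$ for $-1\le i\le\kappa+1$, using $\kappa+3\le d$ registers. For an integer $z$, the expression $[z+1]_+-2[z]_++[z-1]_+$ is the indicator of $z=0$. So the second layer can compute the indicators $\chi_i$ of $\deg(v)=n_0+i$ for $0\le i\le\kappa$. The third layer sets input register $i$ to
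\[
\Bigl[\sum_{w\in N(v)}\chi_i(w)-n\bigl(1-\chi_0(v)\bigr)\Bigr]_+,
\]
sets a spare flag register to $1-\chi_0(v)$, and clears all other registers. The star vertices now hold their original features, and the added vertices are zero apart from the flag.

We then run the program for the stars in the remaining $L-3$ layers. In each layer, we subtract a sufficiently large multiple of the vertex's own flag from the pre-activations of all other registers. The added vertices thus remain zero apart from the flag, and they affect neither the program nor the readout. By~\eqref{eq:count}, we shatter $\Omega(LP\log n)$ trees.\qed

\subsection{Proof of Proposition~\ref{prop:barrier}}

A family of polynomials is in $\VP$ if its number of variables, degree, and arithmetic circuit size are polynomially bounded. Summing such a family over all Boolean values of some of its variables gives a family in $\VNP$. By~\cite{Val83}, the $s$th member of a family in $\VP$ has an arithmetic circuit of fan-in two, size $s^{\cO(1)}$, and depth $\cO(\log^2s)$.

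\paragraph{A polynomial with many dominant terms}
Let $B:=2^s$, and let $b$ and $b'$ range over $\{0,\dots,s-1\}$. The family
\[
\sum_{\mathbf j\in\{0,1\}^s}\ \prod_{b,b'}\bigl(1+j_bj_{b'}(Y_{bb'}-1)\bigr)
\]
is in $\VNP$. For $q>0$, substitute $Y_{bb}:=q^{-4^b}X_b$, and $Y_{bb'}:=q^{-2^{b+b'}}$ for $b\ne b'$. This gives
\[
\Phi_q(X_0,\dots,X_{s-1}):=\sum_{j=0}^{B-1}q^{-j^2}\prod_bX_b^{\bit_b(j)}.
\]
If $\VP=\VNP$, then $\Phi_q$ has circuits of size $s^{\cO(1)}$ and depth $\cO(\log^2s)$, with bounds independent of $q$.

\paragraph{Extracting $s$ bits per round}
Given digits $y_1,\dots,y_R\in\{0,\dots,B-1\}$, define
\[
\xi_{R+1}:=0,\qquad\xi_i:=y_i+\frac{\xi_{i+1}}{4B},\qquad q_i:=(4B^2)^{(4B)^{R-i}}\qquad\text{for }i\in[R].
\]
By downward induction, $0\le\xi_i-y_i<1/4$. We recover all digits from the single number $A:=q_1^{2\xi_1}$. Round $i$ starts with $X_b=q_i^{2^{b+1}\xi_i}$ for all $b$. For $i=1$, these values arise from $A$ by $s-1$ squarings.

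In round $i$, term $j$ of $\Phi_{q_i}$ equals $q_i^{\xi_i^2-(j-\xi_i)^2}$. So term $y_i$ exceeds each other term by a factor of at least $q_i^{9/16-1/16}\ge2B$, and thus it exceeds their sum. The number
\[
2\Phi_{q_i}|_{X_b=0}-\Phi_{q_i}
\]
is the sum of the terms with $\bit_b(j)=0$ minus the sum of those with $\bit_b(j)=1$. It is therefore negative exactly if $\bit_b(y_i)=1$. This yields all bits of $y_i$ in parallel. If $i<R$, we multiply each $X_b$ by
\[
q_i^{-2^{b+1}y_i}=\prod_{b'}\Bigl(1+\bit_{b'}(y_i)\bigl(q_i^{-2^{b+b'+1}}-1\bigr)\Bigr).
\]
Since $q_i^{1/(4B)}=q_{i+1}$, this produces the starting values of round $i+1$.

At the end, an inner product with a unit vector of length $sR$ selects one of the bits. The whole computation is a circuit with real constants, binary sums and products, and tests $\mathbf 1[z<0]$. It does not depend on the digits, and it has size $(sR)^{\cO(1)}$ and depth $\cO(s+R\log^2s)$.

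\paragraph{Simulation by a GNN}
Let $\sigma(z):=z^2$ for $z\ge0$ and $\sigma(z):=1$ for $z<0$. For $H>0$ and $|z|\le H$,
\[
z=\frac{\sigma(H+z)-\sigma(H-z)}{4H},\qquad z^2=\frac{\sigma(H+z)+\sigma(H-z)}2-H^2,\qquad\mathbf 1[z<0]=\frac{4\sigma(z)-\sigma(2z)}3.
\]
Moreover, $4zz'=(z+z')^2-(z-z')^2$. Only finitely many inputs occur, so one value of $H$ serves all gates. Hence, one layer with activation $\sigma$ simulates one level of the circuit and carries earlier values along, each value being an affine function of the layer's coordinates. The required width is linear in the size of the circuit.

Take $s:=\lfloor\eta L\rfloor$ and $R:=\lfloor\eta L/\log^2L\rfloor$ for a small constant $\eta>0$. Consider the $Tk^2sR=\Omega(L^2P/\log^2L)$ single-vertex graphs that carry an address and, in $sR$ further registers, a unit vector. Given a labeling, encode the $sR$ labels belonging to the address $a$ as a number $A_a$ in the above way. Retrieve it by Lemma~\ref{lem:memory}, simulate the circuit, and output the selected bit through a ReLU readout. If $\eta$ is small and $C$ is large, then $L$ layers and width $d\ge L^C$ suffice. This proves the first claim. The second follows by taking $d=\lceil L^C\rceil$, for which $\log P=\cO(\log L)$.\qed

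\end{document}
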